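# Exact Rates of Unregularized Online Learning With Convex Losses of Polynomial Growth

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine how fast unregularized online learning in a reproducing kernel Hilbert space can converge when the derivative of the convex loss grows with exponent $q\ge0$ and the approximation error decays with exponent $\beta\in(0,1]$. Under these assumptions, Lin and Zhou bounded the expected excess generalization error of the last iterate by $O(T^{\epsilon-\beta/\max\{2,q+1\}})$. We obtain $O(T^{-\beta/\max\{1+\beta,(q+1)/2\}})$ with horizon-dependent step sizes, and prove that no deterministic step sizes do better. For $q\ge1+2\beta$, this doubles the known exponent. In probability, the algorithm attains the minimax rate over all learning algorithms, apart from a logarithmic factor in one borderline case. For the $p$-norm loss with $p>2$ and small step sizes proportional to $t^{-\theta}$, the threshold for convergence in expectation is exactly $\theta=1-2/p$. The main tool is a bound on the second moment of the stochastic gradient that requires no smoothness.**

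***Index Terms*— Approximation error, last iterate, minimax rate, online learning, reproducing kernel Hilbert space (RKHS).**

## I. Introduction

Let $\rho$ be a probability measure on $Z=X\times Y$, where $X$ is a separable metric space and $Y\subseteq\mathbb R$. Let $V:Y\times\mathbb R\to\mathbb R_+$ be a measurable loss that is convex in its second variable, with left derivative $V'$. The generalization error of $f:X\to\mathbb R$ and its excess are

$$\mathcal E(f)=\int_Z V(y,f(x))\,d\rho,\qquad \mathcal A(f)=\mathcal E(f)-\mathcal E^*,$$

where $\mathcal E^*$ is the infimum of $\mathcal E$ over measurable functions. Predictors are taken from the RKHS $(\mathcal H_K,\|\cdot\|)$ of a measurable kernel $K$. We write $K_x=K(x,\cdot)$. The examples $z_t=(x_t,y_t)$ are independent with law $\rho$.

*Definition 1:* Given step sizes $\eta_t\ge0$, *unregularized online learning* starts from $f_1=0$ and sets

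$$f_{t+1}=f_t-\eta_tV'(y_t,f_t(x_t))K_{x_t}.\tag{1}$$

Lin and Zhou [1] analyzed (1) when $|V'(y,u)|$ grows at most like $|u|^q$ and the approximation error is $O(\lambda^\beta)$. Their Theorem 1 and Corollary 2 give $\mathbb E\mathcal A(f_T)=O(T^{-(1-\theta)\beta})$ for $\eta_t=\eta_1t^{-\theta}$, provided that $\eta_1$ is small and $\max\{1/2,q/(q+1)\}<\theta<1$. For the loss $|y-u|^4$ with $\beta=1$, the resulting rate is $T^{\epsilon-1/4}$.

We find the exact rates under the same assumptions. They are governed by the two numbers

$$\mu=\max\Big\{1+\beta,\ \frac{q+1}2\Big\},\qquad \nu=\max\Big\{1+\beta,\ 1+\frac{(1-\beta)(q-1)}2\Big\}.\tag{2}$$

The best worst-case expected error of (1), over all deterministic step sizes, has order $T^{-\beta/\mu}$. In the example above, this is $T^{-1/2}$. No algorithm, batch or online, is faster than $T^{-\beta/\nu}$, and (1) reaches this rate in probability, up to a logarithmic factor when $(1-\beta)(q-1)=2\beta$.

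Section II states the results, and Section III compares them with earlier work. Section IV contains the proofs, which use lemmas established in the Appendix.

## II. Main Results

### A. Assumptions on the Kernel and the Loss

We fix $\kappa\ge1$ and $V_0$ such that $K(x,x)\le\kappa^2$ and $V(y,0)\le V_0$ for all $x,y$. In particular, $\|f\|_\infty\le\kappa\|f\|$.

*Assumption 1:* There are $q\ge0$ and $c_q>0$ such that

$$|V'(y,u)|\le c_q(1+|u|^q),\qquad y\in Y,\ u\in\mathbb R.$$

This is Assumption 1.a of [1]. It remains true, with constant $2c_q$, when $q$ is increased. Hence a statement made for $q>1$ excludes no loss.

### B. Assumption on the Approximation Error

As in [1]–[3], approximation is measured by

$$\mathcal D(\lambda)=\min_{f\in\mathcal H_K}\{\mathcal A(f)+\lambda\|f\|^2\},\qquad \mathcal I(r)=\min_{\|f\|\le r}\mathcal A(f).$$

Both minima exist because $\mathcal E$ is convex and continuous on $\mathcal H_K$. We denote the first minimizer by $f_\lambda$, and for $R\ge1$ we put

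$$\mathcal J(R)=1+\sum_{0\le j\le\log_2R}2^{j(q-1)}\,\mathcal I(2^j).$$

*Assumption 2:* There are $\beta\in(0,1]$ and $c_\beta>0$ such that $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.

This is Assumption 3 of [1]. Below, $C$ and $c$ are positive constants that depend only on the constants in the assumptions and on the fixed parameters of the statement at hand. They never depend on $T$.

### C. Upper Bounds

The sharp rates use the tapered step sizes

$$\eta_t=\gamma\Big(\frac{T-t+1}{T}\Big)^2,\qquad t=1,\dots,T.\tag{3}$$

For $q>1$, let $C_0=2^{2q+3}c_q\kappa^{q+2}/(1-2^{1-q})$.

**Theorem 1:** Let Assumption 1 hold with $q>1$, and let $(q-1)/(q+1)\le\theta<1$. Use (3) with $\gamma=\eta_0T^{-\theta}$, where $0<\eta_0\le\min\{1/C_0,\,1/(2V_0+4c_q)\}$. Then

$$\mathbb E\mathcal A(f_T)\le C\big\{\mathcal D(T^{\theta-1})+T^{-\theta}\mathcal J(T^{(1-\theta)/2})\big\}.\tag{4}$$

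The trivial estimate $\mathcal I\le V_0$ turns (4) into the bound $C\{\mathcal D(T^{\theta-1})+T^{\theta-1}\}$ of [1, Theorem 1] whenever $\theta\ge(q+1)/(q+3)$. This range is already larger than $\theta>q/(q+1)$. Using the decay of $\mathcal I$ gives more.

**Corollary 2:** Let Assumptions 1 and 2 hold with any $q\ge0$. Use (3) with $\gamma=\eta_0T^{1/\mu-1}$ and a sufficiently small constant $\eta_0$. Then

$$\mathbb E\mathcal A(f_T)\le CT^{-\beta/\mu}.$$

For $q>1+2\beta$, larger steps give a faster rate outside an event of small probability.

**Theorem 3:** Let Assumptions 1 and 2 hold, and let $T\ge3$. Put $S=T^{1/\nu}$, except when $(1-\beta)(q-1)=2\beta$, in which case put $S=(T/\log T)^{1/\nu}$. For each $\delta\in(0,1)$, there are constants $\eta_0,\Lambda,C_\delta$, independent of $T$, such that the step sizes (3) with $\gamma=\eta_0S/T$ give

$$\mathbb P\{\mathcal A(f_T)\le C_\delta S^{-\beta}\}\ge1-\delta.$$

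If every update is followed by projection onto the ball of radius $\Lambda S^{(1-\beta)/2}$ about $0$, the expected excess error of the last iterate is at most $C_\delta S^{-\beta}$.

We also improve the result of [1] for its own step sizes, which do not depend on $T$. One part of the statement uses an additional condition.

*Assumption 3:* There are $M,a_V>0$ such that, with $\pi(u)=\max\{-M,\min\{u,M\}\}$,

$$V(y,\pi(u))\le V(y,u),\qquad |V'(y,u)|\le a_V(1+V(y,u))^{q/(q+1)}\qquad\text{for all }y,u.$$

**Theorem 4:** Let Assumptions 1 and 2 hold. Let $\eta_t=\eta_1t^{-\theta}$, where $1-1/\mu\le\theta<1$ and $\eta_1$ is a sufficiently small constant. Put

$$\theta_*=1-\frac1{1+\beta+q(1-\beta)}.$$

(a) If $\theta>\theta_*$, then $\mathbb E\mathcal A(f_T)=O(T^{-(1-\theta)\beta})$.

(b) If $q>1$ and Assumption 3 holds, then $\mathbb E\mathcal A(f_T)=O(T^{-(1-\theta)\beta}+T^{-\theta}\log T)$.

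Part (a) covers every $\theta$ allowed in [1, Corollary 2]. For $q>1$, its range is strictly larger.

*Example 1:* Let $p>2$. The $p$-norm loss $|y-u|^p$ with $|y|\le M$ and the $p$-norm hinge loss $(1-yu)_+^p$ with $y=\pm1$ satisfy Assumptions 1 and 3 with $q=p-1$. The rates in expectation compare as follows.

| | $2<p\le2+2\beta$ | $p>2+2\beta$ |
|---|---|---|
| [1, Example 2] | $T^{\epsilon-\beta/p}$ | $T^{\epsilon-\beta/p}$ |
| Theorem 4(b), $\theta=1-1/\mu$ | $T^{-\beta/(1+\beta)}\log T$ | $T^{-2\beta/p}$ |
| Corollary 2 | $T^{-\beta/(1+\beta)}$ | $T^{-2\beta/p}$ |

### D. Lower Bounds

Fix $q$ and $\beta$. Let $\mathcal P$ be the class of triplets $(\rho,V,K)$ that satisfy Assumptions 1 and 2 with $\kappa,V_0,c_q,c_\beta$ at most a sufficiently large constant depending on $q$. Corollary 2 and Theorem 3 hold uniformly over $\mathcal P$.

**Theorem 5:** There is $c>0$ such that the following hold for all large $T$.

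(a) For every learning algorithm that returns a function $\hat f$ from $T$ examples, some triplet in $\mathcal P$ gives $\mathbb P\{\mathcal A(\hat f)\ge cT^{-\beta/\nu}\}\ge1/8$.

(b) For all deterministic $\eta_1,\dots,\eta_{T-1}\ge0$, some triplet in $\mathcal P$ with $V(y,u)=|y-u|^{q+1}$ and $|y|\le1$ gives $\mathbb E\mathcal A(f_T)\ge cT^{-\beta/\mu}$.

The steps in (b) may depend on $T$ and need not be monotone. Since $\mu=\nu$ exactly when $q\le1+2\beta$, algorithm (1) can attain the minimax rate in expectation if and only if $q\le1+2\beta$.

The last theorem concerns the restrictions on $\theta$ in Theorem 4.

**Theorem 6:** Let $\eta_t=\eta_1t^{-\theta}$ with any $\eta_1>0$ and $\theta\ge0$.

(a) Let $q>1$ and $\theta<(q-1)/(q+1)$. Take $V(y,u)=|y-u|^{q+1}$ and $K(x,x')=xx'$. Let $x$ be uniform on $[0,1]$, and let $y$ be an independent uniform sign. Then $\mathcal D\equiv0$, but $\mathbb E\mathcal A(f_T)\to\infty$.

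(b) Let $\theta<\min\{1/2,\theta_*\}$. For all large $T$,

$$\sup_{\mathcal P}\mathbb E\mathcal A(f_T)\ge cT^{-\theta+q(1-\beta)(1-\theta)}.$$

The right side exceeds $T^{-(1-\theta)\beta}$ by a positive power of $T$.

Thus, up to its endpoint, the range in Theorem 4(a) is exact when $q\le1$ or $\theta_*\le(q-1)/(q+1)$.

## III. Related Work and Discussion

The closest work is [1], whose setting we adopt. Its second main result gives the rate $T^{-\beta/(1+\beta)}\log T$ when $|V'|^2$ is bounded by an affine function of $V$. That condition limits $V$ to quadratic growth. So does the Hölder continuity of $V'$ used in the kernel analyses [4] and [5].

For last iterates in convex optimization, Shamir and Zhang [6] compared the last iterate with tail averages. Horizon-dependent schedules that remove their logarithmic factor are due to Jain *et al.* [7] and Zamani and Glineur [8], with extensions in [9] and [10]. The idea of tapering in (3) comes from this literature, and identity (11) below is the weighted tail-average argument of [9].

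Smooth sample losses are treated in [11]–[13]. Vaidyan *et al.* [14] obtain the rate $T^{-1/2}$ when a minimizer exists and the second moment of the gradient grows at most quadratically, which corresponds to $q=1$. The cases $q=0$ and $q\le1$, $\beta=1$ of Corollary 2 are therefore essentially known. These results do not allow superlinear growth of the gradient.

Faster growth is usually handled by localization. Projecting onto a ball of radius $R$ and using the Lipschitz constant there gives an error of order $\mathcal I(R)+R^{q+1}T^{-1/2}$. The resulting rate is $T^{-\beta/(1+\beta+q(1-\beta))}$; see [15] for localization without projection. Theorem 3 agrees with this rate when $\beta=1$ or $q=0$, and improves its exponent in all other cases. Kovalev [16] allows gradients bounded in terms of the optimality gap, but assumes a minimizer in a ball of known radius.

Batch gradient methods with polynomially growing losses are studied in [17] and [18], where capacity and variance conditions enter the rates. We use neither condition. Note that Theorem 5(b) concerns (1) itself, and does not restrict methods that clip their output, as in [2].

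Several ingredients of our proofs have precedents. Lemma 1 sharpens [1, Lemma 7]. Lemma 3 plays the role of the variance transfer inequality for smooth losses (see [14, (1.6)]). Its derivation from convexity and growth alone, with a reference function averaged over all scales, appears to be new. Theorem 5(a) uses the methods of Assouad and Le Cam [19]. Divergence of moments through rare, doubly exponential paths is known for Euler schemes [20], and the instability of gradient steps on superquadratic objectives is discussed in [21]. What we add is the exact amount of total step size at which such paths occur.

Three questions remain open here. We do not know whether the borderline logarithm in Theorem 3 is necessary. Our constant $C_\delta$ is polynomial in $1/\delta$, and we have not determined the best dependence. Finally, for general losses and steps $\eta_1t^{-\theta}$, the range $\max\{1/2,(q-1)/(q+1)\}\le\theta\le\theta_*$ is not settled.

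## IV. Proof of Main Results

When $q\le1$, replacing $q$ by $1+\beta$ changes neither $\mu$ nor $\nu$, and does not produce the borderline case. We may therefore assume $q>1$ in proving Corollary 2, Theorem 3, and Lemma 5.

### A. Preliminary Lemmas

For $f,h\in\mathcal H_K$, define

$$\mathcal L(f,h)=\int_ZV'(y,f(x))(f(x)-h(x))\,d\rho,\qquad \mathcal G(f)=\kappa^2\int_ZV'(y,f(x))^2\,d\rho.$$

The function $\mathcal L$ is affine in $h$, and convexity gives

$$\mathcal L(f,h)\ge\mathcal A(f)-\mathcal A(h).\tag{5}$$

Let $\mathbb E_t$ denote expectation given $z_1,\dots,z_{t-1}$. If $h$ depends only on these examples, expanding the square gives

$$\mathbb E_t\|f_{t+1}-h\|^2\le\|f_t-h\|^2-2\eta_t\mathcal L(f_t,h)+\eta_t^2\mathcal G(f_t).\tag{6}$$

This remains true if the update is followed by projection onto a closed ball containing $h$. Each iterate is bounded by a deterministic constant, so all expectations below are finite.

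Lemmas 1–4 assume Assumption 1 with $q>1$. The first controls every sample path.

*Lemma 1:* If $R\ge1$, $\|f_t\|\le R$, and $\eta_tc_q\kappa^{q+1}R^{q-1}\le1$, then

$$\|f_{t+1}\|^2\le\|f_t\|^2+(2V_0+4c_q)\eta_t.$$

The second bounds a large derivative by a quantity that measures convexity.

*Lemma 2:* Let $r\ge1$ and $\ell(r)=2c_q(2\kappa r)^q$. For all $y$, all $u\in\mathbb R$, and all $|a|\le\kappa r$,

$$r\big(|V'(y,u)|-\ell(r)\big)_+\le V'(y,u)(u-a)+2V(y,a)-2V\Big(y,\frac{u+a}2\Big).\tag{7}$$

Summing (7) over dyadic scales yields the key estimate.

*Lemma 3:* Let $R\ge1$, $0<\gamma\le1/(C_0R^{q-1})$, and $f_*\in\mathcal H_K$. There is $h\in\mathcal H_K$ with $\|h\|\le\|f_*\|$ such that

$$\mathcal A(h)\le\sigma,\qquad \gamma\,\mathcal G(f)\le\mathcal L(f,h)+\sigma\quad\text{whenever }\|f\|\le R.\tag{8}$$

Here $\sigma=2\mathcal A(f_*)+C_1\gamma\mathcal J(R)$, and $C_1$ depends only on $q,c_q,\kappa$.

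*Lemma 4:* Let Assumption 2 hold, and let $a>0$ satisfy $a(1-\beta)\le2\beta$. For $R\ge1$,

$$\mathcal J(R)\le\begin{cases}C(1+R^{q-1-a}),&a\ne q-1,\\ C\log(2R),&a=q-1.\end{cases}\tag{9}$$

Moreover, if $1-1/\mu\le\theta<1$, then

$$T^{-\theta}\mathcal J(T^{(1-\theta)/2})\le CT^{-(1-\theta)\beta}.\tag{10}$$

The last lemma is needed only for Theorem 4.

*Lemma 5:* Let Assumptions 1 and 2 hold with $q\ge0$. Let $1-1/\mu\le\theta<1$, and let $k\ge2$ be an integer. If $\eta_t=\eta_1t^{-\theta}$ with $\eta_1$ sufficiently small, depending also on $k$, then for all $t$,

$$\|f_t\|^2\le t^{1-\theta},\qquad \big(\mathbb E\|f_t\|^{2k}\big)^{1/(2k)}\le Ct^{(1-\theta)(1-\beta)/2}\log(2t).$$

### B. Error Decomposition

Let $\eta_1,\dots,\eta_T>0$. For the analysis, we run the algorithm up to $f_{T+1}$. Put

$$e_t=\mathbb E\mathcal A(f_t),\quad G_t=\mathbb E\mathcal G(f_t),\quad W_s=\sum_{t=s}^T\eta_t,\quad \bar e_s=\frac1{W_s}\sum_{t=s}^T\eta_te_t.$$

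We have $\bar e_T=e_T$ and $W_{s+1}(\bar e_{s+1}-\bar e_s)=\eta_s(\bar e_s-e_s)$. Hence

$$e_T=\bar e_1+\sum_{s=1}^{T-1}\frac{\eta_s}{W_{s+1}}(\bar e_s-e_s).\tag{11}$$

Taking $h=f_s$ in (6), summing over $t=s,\dots,T$, and using (5) gives

$$2W_s(\bar e_s-e_s)+\mathbb E\|f_{T+1}-f_s\|^2\le\sum_{t=s}^T\eta_t^2G_t.\tag{12}$$

We keep the second term on the left. It will absorb the large gradients.

### C. Proof of Theorem 1 and Corollary 2

Both follow from a general statement, which we also use for Theorem 3.

**Theorem 7:** Suppose that $h$ satisfies (8). Run (1) with the steps (3), either without projection or with projection onto a closed ball about $0$ that contains $h$. If $\|f_t\|\le R$ almost surely for all $t\le T$, then

$$e_T\le\frac{15\|h\|^2}{\gamma T}+38\sigma.$$

*Proof:* Let $d_t=\mathbb E\|f_t-h\|^2$ and $l_t=\mathbb E\mathcal L(f_t,h)+\sigma$. By (5) and (8),

$$l_t\ge\max\{e_t,\gamma G_t\}\ge0.$$

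Since $\eta_t\le\gamma$, we have $\eta_t^2G_t\le\eta_tl_t$, and (6) gives

$$\eta_tl_t\le d_t-d_{t+1}+2\eta_t\sigma.\tag{13}$$

Put $d=\|h\|^2+2\gamma T\sigma$. Summing (13) shows that $d_s\le d$ for all $s$, and that $\bar e_1\le d/W_1$.

Let $\epsilon_s=\eta_s/\gamma$. The steps decrease, so (13) also gives

$$\sum_{t=s}^T\eta_t^2G_t\le\epsilon_s\sum_{t=s}^T\eta_tl_t\le\epsilon_s(d_s-d_{T+1})+2\epsilon_sW_s\sigma.$$

For vectors $u,v$ and $\epsilon\ge0$,

$$\epsilon(\|u\|^2-\|v\|^2)\le2\epsilon\langle u,u-v\rangle\le\epsilon^2\|u\|^2+\|u-v\|^2.$$

With $u=f_s-h$ and $v=f_{T+1}-h$, this yields $\epsilon_s(d_s-d_{T+1})\le\epsilon_s^2d+\mathbb E\|f_{T+1}-f_s\|^2$. The last term cancels in (12), leaving

$$\bar e_s-e_s\le\frac{\epsilon_s^2d}{2W_s}+\epsilon_s\sigma.$$

Write $k=T-s+1$. Then $\epsilon_s=k^2/T^2$ and $W_s\ge\gamma k^3/(3T^2)$. For $k\ge2$,

$$W_{s+1}=\frac{\gamma(k-1)k(2k-1)}{6T^2}\ge\frac{\gamma k^3}{8T^2},$$

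so $\eta_s/W_{s+1}\le8/k$. Substitution into (11) gives

$$e_T\le\frac{3d}{\gamma T}+\sum_{k=2}^T\frac8k\Big(\frac{3kd}{2\gamma T^2}+\frac{k^2\sigma}{T^2}\Big)\le\frac{15d}{\gamma T}+8\sigma,$$

which is the stated bound. ∎

*Proof of Theorem 1:* Take $R=T^{(1-\theta)/2}$. The condition on $\theta$ says that $R^{q-1}\le T^\theta$, so $\gamma C_0R^{q-1}\le1$. Since $C_0\ge c_q\kappa^{q+1}$, Lemma 1 and induction give

$$\|f_t\|^2\le(2V_0+4c_q)\gamma(t-1)\le R^2,\qquad t\le T.$$

Apply Lemma 3 with $f_*=f_\lambda$ and $\lambda=T^{\theta-1}$. By Theorem 7,

$$e_T\le\frac{15}{\eta_0}\lambda\|f_\lambda\|^2+76\mathcal A(f_\lambda)+38C_1\eta_0T^{-\theta}\mathcal J(R).$$

This proves (4). Corollary 2 follows from (10) with $\theta=1-1/\mu$. ∎

### D. Proof of Theorem 3

Let $\Lambda\ge\max\{1,2\sqrt{c_\beta}\}$, to be fixed below. Put

$$R=\Lambda S^{(1-\beta)/2},\qquad \eta_0=\min\{1,1/(C_0\Lambda^{q-1})\}.$$

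Since $S^\nu\le T$, we have $\gamma C_0R^{q-1}\le1$ and $\gamma\le S^{-\beta}$. Lemma 3 with $f_*=f_{1/S}$ provides $h$ with $\|h\|^2\le c_\beta S^{1-\beta}\le R^2/4$.

We claim that $\sigma\le C_2S^{-\beta}$, with $C_2$ independent of $\Lambda$. It suffices to bound $\gamma\mathcal J(R)$, and there are three cases.

1. If $\beta=1$, then (9) with $a=q$ shows that $\mathcal J$ is bounded.
2. If $\beta<1$ and $a=2\beta/(1-\beta)\ne q-1$, then $\gamma\mathcal J(R)\le C(\gamma+R^{-a})\le CS^{-\beta}$.
3. In the borderline case, $\gamma=\eta_0S^{-\beta}/\log T$ and $\mathcal J(R)\le C(\log(2\Lambda)+\log T)$. The product $\eta_0\log(2\Lambda)$ is bounded uniformly in $\Lambda$.

Let $\tilde f_t$ be the iterates with projection onto the ball of radius $R$. Theorem 7 gives

$$\mathbb E\mathcal A(\tilde f_T)\le(15c_\beta/\eta_0+38C_2)S^{-\beta},\tag{14}$$

which is the second assertion.

For the unprojected iterates, let $\tau$ be the first $t$ with $\|f_t\|>R$. On $\{t<\tau\}$, (6) and (8) imply $\mathbb E_t\|f_{t+1}-h\|^2\le\|f_t-h\|^2+2\eta_t\sigma$. Therefore

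$$\frac{R^2}4\,\mathbb P\{\tau\le T\}\le\mathbb E\|f_{\min\{\tau,T\}}-h\|^2\le(c_\beta+2C_2)S^{1-\beta}.$$

Choose $\Lambda^2\ge8(c_\beta+2C_2)/\delta$. Then $f_T=\tilde f_T$ with probability at least $1-\delta/2$. Markov's inequality applied to (14), at level $\delta/2$, finishes the proof. ∎

### E. Proof of Theorem 4

By (5) and (6), every $h\in\mathcal H_K$ satisfies

$$\bar e_1\le\mathcal A(h)+\frac1{2W_1}\Big(\|h\|^2+\sum_{t=1}^T\eta_t^2G_t\Big).$$

Insert this and (12) into (11), and use $\eta_s/(W_sW_{s+1})=1/W_{s+1}-1/W_s$. After exchanging the sums and minimizing over $h$, we obtain

$$e_T\le\mathcal D\Big(\frac1{2W_1}\Big)+\sum_{t=1}^T\frac{\eta_t^2G_t}{2W_{\min\{t+1,T\}}}.$$

Here $W_1\ge\eta_1T^{1-\theta}$ and $2W_{\min\{t+1,T\}}\ge(T-t+1)\eta_T$. Splitting at $T/2$ shows that, for each real $a$,

$$\sum_{t=1}^T\frac{t^{-a}}{T-t+1}\le C\big(T^{-a}\log(2T)+T^{-1}\big).$$

Put $b=(1-\theta)\beta$. Since $T^{\theta-1}\le T^{-b}$, it follows that

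$$G_t=O(t^\zeta)\quad\Longrightarrow\quad e_T=O\big(T^{-b}+T^{\zeta-\theta}\log(2T)\big).\tag{15}$$

*Part (a):* We have $G_t\le C(1+\mathbb E\|f_t\|^{2q})$. Lemma 5 with $k\ge q$ gives $G_t=O(t^\zeta)$ for every $\zeta>q(1-\theta)(1-\beta)$. The condition $\theta>\theta_*$ allows such a choice with $\zeta<\theta-b$. Now (15) gives the claim.

*Part (b):* Let $D=V(y,u)-V(y,\pi(u))\ge0$. By Assumption 1, $V(y,\pi(u))\le C$ and $D\le C(1+|u|)^{q+1}$. Assumption 3 then gives

$$V'(y,u)^2\le C\big(1+D^{2q/(q+1)}\big)\le C\big(1+(1+|u|)^{q-1}D\big).$$

Since $\mathcal E(\pi\circ f)\ge\mathcal E^*$, integration yields

$$\mathcal G(f)\le C\big(1+(1+\|f\|)^{q-1}\mathcal A(f)\big).$$

Use Lemma 5 with $k>2q/b$. The event $\|f_t\|>t^{(1-\theta)/2-b/4}$ has probability at most $C(t^{-b/4}\log(2t))^{2k}$. As $\mathcal G(f_t)\le Ct^q$ always, this event contributes $O(1)$ to $G_t$. On its complement, $(1+\|f_t\|)^{q-1}\le Ct^{\theta-\epsilon}$ with $\epsilon=b(q-1)/4>0$. Thus

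$$G_t\le C(1+t^{\theta-\epsilon}e_t).$$

Put $\zeta_*=\max\{0,\theta-b-\epsilon\}$. Together with (15), the last inequality improves any bound $G_t=O(t^\zeta)$ to $G_t=O(t^{\max\{\zeta_*,\zeta-\epsilon/2\}})$. Starting from $\zeta=q$, finitely many repetitions give $G_t=O(t^{\zeta_*})$. One more application of (15) proves (b). ∎

### F. Proof of Theorem 5

Write $p=q+1$. If $f^\circ\in\mathcal H_K$ attains $\mathcal E^*$, then

$$\mathcal D(\lambda)\le\min\{\mathcal A(0),\lambda\|f^\circ\|^2\}\le\mathcal A(0)^{1-\beta}\|f^\circ\|^{2\beta}\lambda^\beta.\tag{16}$$

We use this to verify Assumption 2 in the constructions below.

*Step 1: The bound $T^{-\beta/(1+\beta)}$ for every algorithm.* Take the loss $|y-u|^p$. Let $x$ be uniform on $\{1,\dots,n\}$ with $n\le T$, and let $K(i,j)=\delta_{ij}$. Put $\epsilon=\frac14\sqrt{n/T}$. For $\omega\in\{\pm1\}^n$, let $y=\pm1$ have conditional mean $\omega_i\epsilon$ at $x=i$. The conditional risk at $i$ is $\phi(\omega_if(i))$, where

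$$\phi(u)=\tfrac{1+\epsilon}2|1-u|^p+\tfrac{1-\epsilon}2|1+u|^p.$$

Let $u_*$ minimize $\phi$, and put $\Delta=\phi(0)-\phi(u_*)$. Then $\mathcal A(0)=\Delta$ and $\|f^\circ\|^2=nu_*^2$.

If $p>1$, then $u_*=\tanh(q^{-1}\operatorname{artanh}\epsilon)\le C\epsilon$. Also, $\phi'(0)=-p\epsilon$ and $\phi''\le C$ on $[0,1/2]$, so $c\epsilon^2\le\Delta\le C\epsilon^2$. In this case, take $n=\lceil T^{1/(1+\beta)}\rceil$. If $p=1$, then $u_*=1$ and $\Delta=\epsilon$, and we take $n=\lceil T^{(1-\beta)/(1+\beta)}\rceil$. In both cases, (16) gives $\mathcal D(\lambda)\le C\lambda^\beta$, and $\Delta\ge cT^{-\beta/(1+\beta)}$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between their sample laws is at most $3T\epsilon^2/n=3/16$. By Pinsker's inequality, the total variation distance is below $1/2$. Let $F$ be the fraction of indices with $\omega_i\hat f(i)\le0$. Averaging over neighboring pairs shows that $\mathbb EF\ge1/4$ for some $\omega$, and hence $\mathbb P\{F\ge1/8\}\ge1/8$. Finally, $\mathcal A(\hat f)\ge F\Delta$, because $\phi\ge\phi(0)$ on $(-\infty,0]$.

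*Step 2: Completion of (a).* Suppose that $\nu>1+\beta$. Put $S=T^{1/\nu}$, $R=S^{(1-\beta)/2}$, and $\Delta=S^{-\beta}/4$, so that $R^{q+1}=4T\Delta$. Let $X$ be a single point with $K=1$, and define

$$V(0,u)=\Delta\Big(1-\frac u{2R}\Big)_+,\qquad V(1,u)=R^q(u-R)_+.$$

Assumption 1 holds with $c_q=1$. Let $\rho_0$ always give $y=0$, and let $\rho_1$ give $y=1$ with probability $1/(2T)$ and $y=0$ otherwise. Both risks have a minimizer in $[R,2R]$, and $\mathcal A(0)\le\Delta$. By (16), $\mathcal D(\lambda)\le4\lambda^\beta$.

An output $u\le3R/2$ has excess error at least $\Delta/4$ under $\rho_0$. An output $u>3R/2$ has excess error at least $R^{q+1}/(4T)-\Delta/2=\Delta/2$ under $\rho_1$. The all-zero sample has probability at least $1/2$ under each measure. So under one of them, $\mathcal A(\hat f)\ge\Delta/4$ with probability at least $1/4$. This proves (a).

For (b), Step 1 reduces the task to proving the bound $cT^{-2\beta/p}$ when $p>2$. Put

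$$W=\sum_{t<T}\eta_t,\qquad N=T^{1/p},\qquad \alpha=p2^{1-p},\qquad \Lambda=6/\alpha+3.$$

*Step 3: The case $W\le\Lambda N^2$.* Let $m=(4p\Lambda N^2)^{-\beta}$ and $k_0=m^{(1-\beta)/\beta}$. Take $X=\{0,1\}$, $\mathbb P\{x=1\}=m$, $y=x$, and $K(x,x')=k_0xx'$. By (16), $\mathcal D(\lambda)\le\lambda^\beta$.

The variable $Q=pk_0\sum_{t<T}\eta_tx_t$ has mean at most $1/4$, so $Q\le1/2$ with probability at least $1/2$. While $f_t(1)\in[0,1/2]$, its increment lies in $[0,pk_0\eta_tx_t]$. Hence $Q\le1/2$ implies $f_T(1)\le1/2$. We obtain $\mathbb E\mathcal A(f_T)\ge m2^{-p-1}\ge cT^{-2\beta/p}$.

In the remaining two cases, $y$ is a uniform sign independent of $x$. The conditional risk satisfies

$$\tfrac12(|1-u|^p+|1+u|^p)\ge\max\{1,|u|^p\}.\tag{17}$$

Thus $\mathcal E^*=\mathcal E(0)=1$ and $\mathcal D\equiv0$.

*Step 4: The case in which some $\eta_s>N$.* Let $x$ be uniform on $2T$ points, with $K(i,j)=\delta_{ij}$. With probability at least $1/2$, the input $x_s$ occurs only once. Then $|f_T(x_s)|=p\eta_s$, and (17) gives $\mathcal A(f_T)\ge(p^pT-1)/(2T)\ge1$.

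*Step 5: The case in which $W>\Lambda N^2$ and all $\eta_t\le N$.* Take $K(x,x')=xx'$ on $[0,1]$, so that $f_t(x)=w_tx$. We construct one sample path from three kinds of examples.

- A *push*, used when $w_t\ge0$, has $y_t=1$ and $x_t=1/\max\{1,2w_t\}$. Since $w_tx_t\le1/2$, it gives $w_{t+1}\ge w_t+\alpha\eta_tx_t$. Since $(1+2w_t)x_t\ge1$, it increases $w+w^2$ by at least $\alpha\eta_t$.
- A *flip* has $x_t=1$ and $y_t=-\operatorname{sign}w_t$. It gives $|w_{t+1}|\ge p\eta_t|w_t|^q-|w_t|$.
- A *pause* has $x_t=0$ and $y_t=1$. It leaves $w_t$ unchanged.

Push until the steps used sum to at least $6N^2/\alpha$. At that time $w\ge2N$, and the steps used sum to at most $6N^2/\alpha+N$. All steps smaller than $N^{2-p}=N^2/T$ sum to at most $N^2$. Hence the remaining steps of size at least $N^{2-p}$ sum to more than $N^2$, and there are at least $N$ of them.

Flip at these steps, and pause at the others. At each flip, $v=|w|/N\ge2$ is replaced by at least $pv^q-v\ge v^q$. Thus $|w_T|\ge2^{q^N}$.

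Let the law of $x$ be the empirical distribution of the $T-1$ inputs on this path. The path then has probability at least $(2T)^{-T}$, and the point $x=1$ has mass at least $1/T$. By (17),

$$\mathbb E\mathcal A(f_T)\ge(2T)^{-T}\,T^{-1}\big(2^{q^N}-1\big).$$

Since $q>1$ and $N=T^{1/p}$, the right side tends to infinity. This completes (b). ∎

### G. Proof of Theorem 6

*Part (a):* Write $f_t(x)=w_tx$, $p=q+1$, and $v_t=\eta_t|w_t|^{q-1}$. Since $q>p/2$, there is $v_*\ge2$ such that all $v\ge v_*$ satisfy

$$p2^{-p}v>1,\qquad \tfrac12v\,(p2^{-p}v-1)^{q-1}\ge v^{p/2}.$$

Along the path consisting only of pushes, $w_n+w_n^2\ge\alpha\sum_{t<n}\eta_t$. As $(1-\theta)(q-1)/2>\theta$, we can fix $n$ with $v_n>v_*$ on this path. For fixed labels, $w_n$ is continuous in the inputs. Hence $\{v_n>v_*\}$ has positive probability under the stated distribution.

At each later step, the event that $x_t\ge1/2$ and $y_t=-\operatorname{sign}w_t$ has conditional probability $1/4$. On it, $|w_{t+1}|\ge|w_t|(p2^{-p}v_t-1)$. Since $\eta_{t+1}\ge\eta_t/2$, this gives $v_{t+1}\ge v_t^{p/2}$ whenever $v_t\ge v_*$.

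Thus $v_T\ge2^{(p/2)^{T-n}}$ with probability at least $c4^{-T}$. We have $|w_T|^{q-1}\ge v_T/\eta_1$, and (17) gives $\mathcal A(f_T)\ge|w_T|^p/(p+1)-1$. The expectation therefore diverges.

*Part (b):* Put $\Sigma_t=\sum_{s<t}\eta_s$ and

$$S=\Sigma_{T-2},\qquad R=S^{(1-\beta)/2},\qquad \epsilon=R/S,\qquad r=6\epsilon\Big(\sum_{t\le T}\eta_t^2\Big)^{1/2}.$$

Take $T$ so large that $S\ge1$. Since $\theta<1/2$, we have $r\le CRT^{-1/2}$.

Use the linear kernel on the points $a_1=(1,0,0)$, $a_2=(-1,1,0)$, and $a_3=(1,7,1)$. Let $(x,y)=(a_i,i)$ with probability $1/3$ for each $i$, and define

$$\begin{aligned}V(1,u)&=\epsilon(R-u)_++R^q(u-R)_+,\\ V(2,u)&=\epsilon(u+3R)_++R^q(u-R-2r)_+,\\ V(3,u)&=\epsilon(52R-u)_+.\end{aligned}$$

Assumption 1 holds with $c_q=1$, and $V(y,0)\le52S^{-\beta}$. The function with values $(R,-3R,52R)$ has zero risk and norm $O(R)$. By (16), the triplet belongs to $\mathcal P$.

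Consider the walk $w_1=0$, $w_{t+1}=w_t+\epsilon\eta_t\xi_t$, where $\xi_t$ equals $a_1,-a_2,a_3$ when $y_t=1,2,3$, respectively. We have $\langle a_1,\xi_t\rangle=1$ and $\langle a_3,\xi_t\rangle\le51$. The variable $\langle a_2,\xi_t\rangle$ takes the values $-1,-2,6$, so it has mean $1$ and variance below $18$. By Kolmogorov's maximal inequality, with probability at least $1/2$,

$$|\langle a_2,w_t\rangle-\epsilon\Sigma_t|\le r\qquad\text{for all }t\le T-1.$$

On this event, for $t\le T-2$,

$$\langle a_1,w_t\rangle\le R,\qquad -2R\le\langle a_2,w_t\rangle\le R+r,\qquad \langle a_3,w_t\rangle\le51R.$$

The three left derivatives at these values are $-\epsilon,\epsilon,-\epsilon$. By induction, $f_t=\langle w_t,\cdot\rangle$ for $t\le T-1$. In particular, $f_{T-1}(a_1)=\epsilon\Sigma_{T-1}>R$ and $f_{T-1}(a_2)\ge R-r$.

Independently of this event, $y_{T-1}=1$ with probability $1/3$. In that case $f_T(a_2)\ge R-r+\eta_{T-1}R^q$, so

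$$\mathcal A(f_T)\ge\tfrac13R^q(\eta_{T-1}R^q-3r).$$

Finally, $\theta<\theta_*$ implies

$$(\eta_{T-1}R^q/r)^2\ge cT^{(1-\theta)(\beta+q(1-\beta))-\theta}\to\infty.$$

Hence $\mathbb E\mathcal A(f_T)\ge c\,\eta_{T-1}R^{2q}$ for large $T$, which is the stated bound. ∎

## Appendix

*Proof of Lemma 1:* Let $u=f_t(x_t)$ and $v=V'(y_t,u)$. Then

$$\|f_{t+1}\|^2-\|f_t\|^2\le-2\eta_tuv+\eta_t^2\kappa^2v^2.$$

Suppose that $|v|\le2c_q$. Convexity gives $-uv\le V(y_t,0)-V(y_t,u)\le V_0$, and the hypothesis gives $\eta_t\kappa^2c_q\le1$. So the right side is at most $(2V_0+4c_q)\eta_t$.

Suppose that $|v|>2c_q$. Then $|u|>1$. Since $V'(y_t,\cdot)$ is nondecreasing and $|V'(y_t,0)|\le c_q$, we also have $uv>0$. Moreover, $|v|\le2c_q|u|^q\le2c_q(\kappa R)^{q-1}|u|$. Hence $\eta_t^2\kappa^2v^2\le2\eta_tuv$, and the right side is nonpositive. ∎

*Proof of Lemma 2:* The right side of (7) equals

$$\int_a^u\Big[V'(y,u)-V'\Big(y,\frac{a+s}2\Big)\Big]ds.$$

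By monotonicity, this is nonnegative for either order of $a$ and $u$. We may therefore assume $|V'(y,u)|>\ell(r)$. Since $|V'(y,\cdot)|\le\ell(r)$ on $[-2\kappa r,2\kappa r]$, this forces $|u|>2\kappa r$.

If $u>2\kappa r$, then $V'(y,u)>\ell(r)$ and $[a,a+r]\subset[a,u]$. For $s\in[a,a+r]$, we have $|(a+s)/2|\le2\kappa r$, so the integrand is at least $V'(y,u)-\ell(r)$. It is nonnegative on the rest of $[a,u]$, and (7) follows. If $u<-2\kappa r$, the same argument applies with $[a-r,a]$. ∎

*Proof of Lemma 3:* Let $m=\lfloor\log_2R\rfloor$ and $\ell_j=\ell(2^j)=2^{jq}\ell_0$. If $\|f\|\le R$, then $|V'(y,f(x))|\le\ell_m$. Every $v\in[0,\ell_m]$ satisfies

$$v^2\le4\ell_0^2+2^{q+2}\sum_{j=0}^m\ell_j(v-\ell_j)_+.\tag{18}$$

Indeed, if $v>2\ell_0$, choose $j$ with $2\ell_j<v\le2\ell_{j+1}$, and multiply the inequalities $v\le2^{q+1}\ell_j$ and $v\le2(v-\ell_j)$.

Let $h_j=f_*$ if $\|f_*\|\le2^j$. Otherwise, let $h_j$ attain $\mathcal I(2^j)$. In both cases,

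$$\|h_j\|\le\min\{2^j,\|f_*\|\},\qquad \mathcal A(h_j)\le\mathcal A(f_*)+\mathcal I(2^j).$$

Apply (7) with $r=2^j$, $u=f(x)$, and $a=h_j(x)$. Integrating and using $\mathcal E((f+h_j)/2)\ge\mathcal E^*$, we obtain

$$2^j\int_Z\big(|V'(y,f(x))|-\ell_j\big)_+d\rho\le\mathcal L(f,h_j)+2\mathcal A(h_j).\tag{19}$$

Put $B_0=2^{q+2}\kappa^2\ell_0$ and $w_j=\gamma B_02^{j(q-1)}$ for $0\le j\le m$. These weights sum to at most $\gamma C_0R^{q-1}\le1$. Set $w_{m+1}=1-\sum_{j\le m}w_j$ and $h_{m+1}=f_*$. By (5), $\mathcal L(f,f_*)+2\mathcal A(f_*)\ge0$. Hence (18) and (19) give

$$\gamma\mathcal G(f)\le4\gamma\kappa^2\ell_0^2+\sum_{j=0}^{m+1}w_j\big[\mathcal L(f,h_j)+2\mathcal A(h_j)\big].$$

Let $h=\sum_{j=0}^{m+1}w_jh_j$. This function does not depend on $f$. It satisfies $\|h\|\le\|f_*\|$ and $\sum_jw_j\mathcal L(f,h_j)=\mathcal L(f,h)$. By convexity,

$$\mathcal A(h)\le\sum_jw_j\mathcal A(h_j)\le\mathcal A(f_*)+\gamma B_0\mathcal J(R).$$

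Thus (8) holds with $C_1=4\kappa^2\ell_0^2+2B_0$. ∎

*Proof of Lemma 4:* Assumption 2 gives $\|f_\lambda\|^2\le c_\beta\lambda^{\beta-1}$ and $\mathcal A(f_\lambda)\le c_\beta\lambda^\beta$. If $\beta<1$, the choice $\lambda=(c_\beta/r^2)^{1/(1-\beta)}$ yields $\mathcal I(r)\le Cr^{-2\beta/(1-\beta)}$. If $\beta=1$, letting $\lambda\to0$ yields $\mathcal I(r)=0$ for $r^2\ge c_\beta$, while $\mathcal I\le V_0$ always. In both cases, $\mathcal I(r)\le Cr^{-a}$ for $r\ge1$. Summing the geometric series proves (9).

For (10), choose an admissible $a\ge2\beta$ with $a\ne q-1$, and let $R=T^{(1-\theta)/2}$. The condition on $\theta$ gives $R^{q-1}\le T^\theta$ and $\theta\ge(1-\theta)\beta$. Therefore

$$T^{-\theta}\mathcal J(R)\le C(T^{-\theta}+R^{-a})\le CT^{-(1-\theta)\beta}.\qquad∎$$

*Proof of Lemma 5:* Recall that we may take $q>1$. Put $B_k=1+16\cdot8^k$, and require

$$\eta_1\le\min\Big\{\frac1{C_0B_k},\ \frac{1-\theta}{2V_0+4c_q}\Big\}.$$

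Since $(1-\theta)(q-1)/2\le\theta$, the step condition of Lemma 1 holds at time $t$ with $R=t^{(1-\theta)/2}$. By induction,

$$\|f_t\|^2\le(2V_0+4c_q)\sum_{s<t}\eta_s\le t^{1-\theta}.$$

The same step condition shows that $\xi_t=f_{t+1}-f_t$ satisfies

$$\|\xi_t\|\le\eta_t\kappa c_q(1+\kappa^q\|f_t\|^q)\le1+\|f_t\|.$$

Fix a power of two $n$, and consider $n\le t<2n$. Put $S=(2n)^{1-\theta}$. Apply Lemma 3 with $R=\sqrt S$, $\gamma=(2n)^{-\theta}/C_0$, and $f_*=f_{1/S}$. By Assumption 2 and (10), $\|h\|^2\le c_\beta S^{1-\beta}$ and $\sigma\le CS^{-\beta}$. Also, $B_k\eta_t\le2\gamma$.

Let $U_t=1+\|h\|^2+\|f_t-h\|^2$. Then $\|\xi_t\|\le\sqrt{3U_t}$, so

$$|U_{t+1}-U_t|\le4\sqrt{U_t}\,\|\xi_t\|\le7U_t.$$

In the binomial expansion of $U_{t+1}^k$ about $U_t$, the terms of order at least two sum to at most $8^kU_t^{k-2}(U_{t+1}-U_t)^2$. Consequently,

$$U_{t+1}^k\le U_t^k+kU_t^{k-1}\big(2\langle f_t-h,\xi_t\rangle+B_k\|\xi_t\|^2\big).$$

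By (8), the conditional mean of the expression in parentheses is at most

$$-2\eta_t\mathcal L(f_t,h)+2\eta_t\gamma\mathcal G(f_t)\le2\eta_t\sigma.$$

Hence $\mathbb E_tU_{t+1}^k\le(U_t+2\eta_t\sigma)^k$. Minkowski's inequality gives, for $n\le t\le2n$,

$$(\mathbb EU_t^k)^{1/k}\le(\mathbb EU_n^k)^{1/k}+CS^{1-\beta}.$$

Write $N_t=(\mathbb E\|f_t\|^{2k})^{1/(2k)}$. We have

$$N_t\le\|h\|+(\mathbb EU_t^k)^{1/(2k)},\qquad (\mathbb EU_n^k)^{1/k}\le1+\|h\|^2+(N_n+\|h\|)^2.$$

It follows that $N_t\le N_n+CS^{(1-\beta)/2}$ for $n\le t\le2n$. Starting from $N_1=0$ and summing over the $O(\log(2t))$ dyadic blocks up to time $t$ proves the lemma. ∎
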